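\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\tr}{{\mathsf T}}
\DeclareMathOperator{\Sp}{Sparse}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\LARGE\bf On a Telescoping Proof of the Sparsity Invariance Theorem\\ for Distributed Controller Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the question of when sparsity patterns imposed on two matrices $Y$ and $X$ force a prescribed pattern on the feedback gain $YX^{-1}$. Furieri, Zheng, Papachristodoulou and Kamgarpour answered it for symmetric patterns of $X$ that contain the diagonal, and derived convex restrictions of the static distributed control problem. We prove their theorem in full by a short argument. Sufficiency amounts to inverting a block-diagonal matrix, and necessity is one telescoping sum along a path. The argument uses no characteristic polynomials, generic values, infinite series or positivity. Small changes extend the characterization to positive definite $X$, and to non-symmetric patterns containing the diagonal over any field.
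\end{abstract}

\section{Introduction}
In a networked control system, each actuator usually has access to only some of the states, so that certain entries of the feedback gain $K$ must vanish. The substitution $K=YX^{-1}$ turns unstructured state-feedback design into a semidefinite program \cite{boyd}, but it generally makes these zero constraints non-convex. A classical remedy is to give $Y$ the desired pattern and to take $X$ diagonal or block-diagonal \cite{geromel}.

Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{furieri19} determined how far this remedy extends. Their main theorem states that a pattern $T$ for $Y$ and a symmetric pattern $R\geq I_n$ for $X$ guarantee the pattern $S$ for $K$ exactly when $TR^{n-1}\leq S$ in Boolean arithmetic. They called this property \emph{sparsity invariance}, and in \cite{furieri20} they treated transfer matrices and non-symmetric $R$. For gains in a general subspace, the work \cite{ferrante} gave sufficient design conditions, and \cite{lee} characterized convexity of the set of pairs $(KX,X)$.

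The proofs in \cite{furieri19,furieri20}, which are the only published ones we know, rest on two lemmas. In \cite{furieri19}, sufficiency comes from the Cayley--Hamilton theorem. For necessity, repeated Sherman--Morrison updates produce an $X$ whose inverse is as dense as possible, and a second iteration adjusts $Y$ until $YX^{-1}$ is as dense as possible. Each update must avoid the values that would cancel an entry created earlier. Such a densest pair can also be obtained from classical matrix theory, either with algebraically independent entries \cite{gilbert} or with the nonnegative inverse of an M-matrix \cite{berman,pratihar}. All these routes need a device that excludes cancellation in every entry at once.

The theorem does not require a densest pair. It is enough to reach one entry at a time, and for this $X$ needs only one path in the graph of $R$. The whole converse then reduces to the identity
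\begin{equation}\label{eq:telescope}
(e_1-e_2)+(e_2-e_3)+\cdots+(e_{\ell-1}-e_\ell)+e_\ell=e_1 .
\end{equation}
The ingredients have precedents. Treating one entry at a time is familiar in sparse matrix factorization \cite{hare}, and \eqref{eq:telescope} is the simplest case of the path expansion of a triangular inverse \cite{bapat}. The block structure of $R^{n-1}$ appears in \cite{furieri19}, where it is used to study Lyapunov functions. What we add is the observation that these facts suffice for the theorem.

This paper does three things. First, in Section~\ref{se:main} we prove \cite[Theorem~1]{furieri19} from the definitions and compare the proof with the shortest alternative we know. Second, in the same section, we recover the feasibility criterion \cite[Theorem~2]{furieri19}. Third, in Section~\ref{se:extensions} we adapt the argument to positive definite factors and to non-symmetric patterns over any field.

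\section{Preliminaries}\label{se:prelim}
This section fixes the notation and recalls the setting of \cite{furieri19}.

\subsection{Notation and sparsity patterns}
We write $e_i$ for a standard basis vector, whose dimension is clear from the context, and $X\succ0$ for a symmetric positive definite matrix. A \emph{pattern} is a matrix with entries in $\{0,1\}$. For a pattern $T$, the space $\Sp(T)$ consists of the real matrices of the same size that vanish wherever $T$ does. Patterns are compared entrywise and multiplied in Boolean arithmetic, with $R^0=I_n$. Since a nonzero sum has a nonzero term,
\begin{equation}\label{eq:product}
Y\in\Sp(T),\ M\in\Sp(R)\quad\Rightarrow\quad YM\in\Sp(TR).
\end{equation}

Let $R\geq I_n$ be an $n\times n$ pattern, and let $\mathcal G(R)$ be the graph on $\{1,\dots,n\}$ with an edge from $a$ to $b$ whenever $R_{ab}=1$. A \emph{path} is a walk without repeated nodes; a single node counts as a path. For every $d\geq n-1$,
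\begin{equation}\label{eq:paths}
(R^{d})_{kj}=1\quad\Leftrightarrow\quad \mathcal G(R)\text{ contains a path from $k$ to $j$}.
\end{equation}
Indeed, the left side says that a walk of $d$ steps leads from $k$ to $j$. Deleting closed subwalks turns a walk into a path. Conversely, a path has at most $n-1$ steps and can be padded with self-loops. In particular, $R^{n-1}\geq R\geq I_n$.

\subsection{Problem statement}
The plant is $\dot x=Ax+Bu+Hw$, $z=Cx+Du$, with $x\in\mathbb R^n$ and $u=Kx\in\mathbb R^m$. Given an $m\times n$ pattern $S$, put $\mathcal S=\Sp(S)$. The design problem is
\[
\boxed{\begin{aligned}
&\textbf{Problem }\mathcal P_K\\
&\minimize_K && J(K)=\|(C+DK)(sI-A-BK)^{-1}H\|_{\mathcal H_2}\\
&\text{subject to} && A+BK\text{ is Hurwitz},\quad K\in\mathcal S .
\end{aligned}}
\]
Its usual semidefinite formulation \cite{boyd} has the objective
\[
f(X,Y,Z)=\Tr\bigl(CXC^\tr+DYC^\tr+CY^\tr D^\tr+DZD^\tr\bigr),
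\]
the non-convex constraint $YX^{-1}\in\mathcal S$, and the linear matrix inequalities
\begin{equation}\label{eq:lmi}
\begin{bmatrix}Z&Y\\Y^\tr&X\end{bmatrix}\succeq0,\qquad X\succ0,\qquad
AX+XA^\tr+BY+Y^\tr B^\tr+HH^\tr\prec0 .
\end{equation}
For any solution of \eqref{eq:lmi}, the gain $K=YX^{-1}$ satisfies
\begin{equation}\label{eq:standard}
A+BK\text{ is Hurwitz},\qquad J(K)^2\leq f(X,Y,Z).
\end{equation}
This textbook fact, also used in \cite{furieri19}, does not involve sparsity. We verify it in the Appendix for completeness.

\subsection{Convex restrictions with sparse factors}
Given patterns $T$ and $R$, one replaces the non-convex constraint by linear ones:
\[
\boxed{\begin{aligned}
&\textbf{Problem }\mathcal P_{T,R}\\
&\minimize_{X,Y,Z} && f(X,Y,Z)\\
&\text{subject to} && \eqref{eq:lmi},\quad Y\in\Sp(T),\quad X\in\Sp(R).
\end{aligned}}
\]
This problem is convex, as it has a linear objective, linear equations and linear matrix inequalities. It is a \emph{convex restriction} of $\mathcal P_K$ if each of its feasible points gives a gain $K=YX^{-1}$ that is feasible for $\mathcal P_K$ and has $J(K)^2\leq f(X,Y,Z)$.

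\section{Sparsity Invariance and Separable Lyapunov Functions}\label{se:main}
We first prove the main theorem of \cite{furieri19} and then turn to feasibility.

\subsection{Sparsity invariance from a single path}
The patterns $T$ and $R$ satisfy \emph{sparsity invariance} with respect to $S$ if
\begin{equation}\label{eq:SI}
YX^{-1}\in\mathcal S\quad\text{for all }Y\in\Sp(T)\text{ and all invertible }X\in\Sp(R).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{furieri19}}]\label{th:main}
For $m\times n$ patterns $S,T$ and a symmetric $n\times n$ pattern $R\geq I_n$, the first two statements below are equivalent and imply the third.
\begin{enumerate}
\item[1)] Property \eqref{eq:SI} holds.
\item[2)] $T\leq S$ and $TR^{n-1}\leq S$.
\item[3)] $\mathcal P_{T,R^{n-1}}$ is a convex restriction of $\mathcal P_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may renumber the states freely, because $(Y\Pi^\tr)(\Pi X\Pi^\tr)^{-1}=YX^{-1}\Pi^\tr$ for every permutation matrix $\Pi$.

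$1)\Rightarrow2)$: Suppose $(TR^{n-1})_{ij}=1$. By \eqref{eq:paths}, there is a path to $j$ from a node $k$ with $T_{ik}=1$. Number the states so that this path is $1,2,\dots,\ell$; thus $k=1$ and $j=\ell$. Set
\begin{equation}\label{eq:witness}
Y=e_ie_1^\tr,\qquad F=I_n-\sum_{a=1}^{\ell-1}e_ae_{a+1}^\tr,\qquad K=e_i(e_1+\cdots+e_\ell)^\tr .
\end{equation}
Then $Y\in\Sp(T)$, and $F\in\Sp(R)$ is unit triangular, hence invertible. By \eqref{eq:telescope}, the first $\ell$ rows of $F$ add up to $e_1^\tr$, that is, $KF=Y$. So $K=YF^{-1}\in\mathcal S$, and $K_{ij}=1$ forces $S_{ij}=1$. Therefore $T\leq TR^{n-1}\leq S$.

$2)\Rightarrow1)$ and $3)$: Number the states so that each connected component of $\mathcal G(R)$ is an interval. By \eqref{eq:paths}, $\Sp(R^{n-1})$ is the space of block-diagonal matrices with one block per component. Such matrices are inverted block by block, so
\begin{equation}\label{eq:blocks}
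X\in\Sp(R^{n-1})\text{ invertible}\quad\Rightarrow\quad X^{-1}\in\Sp(R^{n-1}).
\end{equation}
For such $X$ and any $Y\in\Sp(T)$, \eqref{eq:product} gives $YX^{-1}\in\Sp(TR^{n-1})\subseteq\mathcal S$. This proves 1), since $R\leq R^{n-1}$, and together with \eqref{eq:standard} it proves 3).
\end{proof}

Compared with \cite{furieri19}, the explicit matrices \eqref{eq:witness} replace both iterative constructions, and \eqref{eq:blocks} replaces the Cayley--Hamilton theorem. Working in $\Sp(R^{n-1})$ from the start also removes the separate argument for statement 3).

The shortest alternative we know for necessity is the standard M-matrix argument \cite{berman}. In ordinary arithmetic, take $Y=T$ and $X=I_n-R/(2n)$. One bounds the spectral radius of $R$, expands $YX^{-1}$ in a convergent Neumann series, and uses nonnegativity of the terms to exclude cancellation. That argument is also brief, and our gain over it lies in what must be known: the spectral bound, the limit and the sign argument are all replaced by the finite identity \eqref{eq:telescope}. Section~\ref{se:extensions} shows that this identity still works in a setting where no densest pair exists.

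\subsection{Feasibility and separable Lyapunov functions}
The second theorem of \cite{furieri19} follows by the change of variables used there, with \eqref{eq:blocks} in place of the lemmas of that paper.

\begin{theorem}[{\cite[Theorem 2]{furieri19}}]\label{th:feasible}
For an $m\times n$ pattern $T$ and a symmetric pattern $R\geq I_n$, problem $\mathcal P_{T,R^{n-1}}$ is feasible if and only if there are $Y\in\Sp(T)$ and $P\succ0$ in $\Sp(R^{n-1})$ such that $K=YP$ satisfies
\begin{equation}\label{eq:riccati}
(A+BK)^\tr P+P(A+BK)+PHH^\tr P\prec0 .
\end{equation}
In that case $x^\tr Px$ is a Lyapunov function for $\dot x=(A+BK)x$. It is a sum of positive definite quadratic forms, one in the states of each connected component of $\mathcal G(R)$.
\end{theorem}

\begin{proof}
By \eqref{eq:blocks}, $X\mapsto P=X^{-1}$ is a bijection of the positive definite matrices in $\Sp(R^{n-1})$. Congruence by $P$ turns the last inequality of \eqref{eq:lmi} into \eqref{eq:riccati}, and the first one is met by $Z=YX^{-1}Y^\tr$. This gives the equivalence. Dropping $PHH^\tr P\succeq0$ from \eqref{eq:riccati} leaves the Lyapunov inequality, and the diagonal blocks of $P$ give the summands.
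\end{proof}

\section{Other Classes of Factors}\label{se:extensions}
Property \eqref{eq:SI} ranges over all invertible $X$, whereas $\mathcal P_{T,R}$ involves only $X\succ0$. Replacing $F$ by $FF^\tr$ shows that this makes no difference. The two propositions of this section are proved in the Appendix.

\begin{proposition}\label{pr:pd}
Under the assumptions of Theorem~\ref{th:main}, statement 2) is also equivalent to each of the following.
\begin{enumerate}
\item[4)] $YX^{-1}\in\mathcal S$ for all $Y\in\Sp(T)$ and all $X\succ0$ in $\Sp(R)$.
\item[5)] Statement 3) holds for every plant with $n$ states and $m$ control inputs.
\end{enumerate}
\end{proposition}

The M-matrix argument yields this proposition too. For one fixed plant, 3) need not imply 2): if $A=I_n$ and $B=0$, then \eqref{eq:lmi} is infeasible and 3) holds vacuously.

The proof of $1)\Rightarrow2)$ uses neither the symmetry of $R$ nor any special property of the real numbers. For the other direction, one can replace the block structure by a standard dimension count, used for instance in \cite[Proposition~4.1(a)]{lee}.

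\begin{proposition}\label{pr:field}
Let $S,T$ be $m\times n$ patterns and let $R\geq I_n$ be a pattern, not necessarily symmetric. With the spaces $\Sp(\cdot)$ taken over any fixed field, \eqref{eq:SI} holds if and only if $TR^{n-1}\leq S$.
\end{proposition}

Over the field of real rational functions, this is the zero-pattern criterion of \cite[Theorem~1]{furieri20} for rational transfer matrices. Over the field with two elements, there may be no single quotient $YX^{-1}$ that fills the pattern $TR^{n-1}$. Indeed, let $T=I_2$ and let $R$ be the all-ones pattern. A quotient without zero entries would force $Y=I_2$, and $X^{-1}$ would be the all-ones matrix, which is singular. Thus the criterion remains true where the intermediate statement of the earlier proofs fails.

\begin{example}[A path with three nodes]
Let $T=I_3$ and let $S=R$ be the $3\times3$ tridiagonal pattern. Then $TR\leq S$, but $(TR^2)_{13}=1$ and $S_{13}=0$. For the path $1,2,3$, the matrices $F$ and $FF^\tr$ satisfy
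\[
\begin{bmatrix}1&1&1\end{bmatrix}\begin{bmatrix}1&-1&0\\0&1&-1\\0&0&1\end{bmatrix}
=\begin{bmatrix}1&1&1\end{bmatrix}\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}
=\begin{bmatrix}1&0&0\end{bmatrix}.
\]
With $Y=e_1e_1^\tr$, either factor gives the control law $u_1=x_1+x_2+x_3$, which uses the forbidden state $x_3$.
\end{example}

\section{Conclusions}
The sparsity invariance theorem of \cite{furieri19} follows from two elementary facts: block-diagonal matrices have block-diagonal inverses, and differences along a path telescope. Whenever the criterion fails, a violation is exhibited by a factor $Y$ with one nonzero entry and a factor $X$ that is bidiagonal up to renumbering, with entries in $\{0,\pm1\}$. The argument concerns only which patterns are admissible. It does not address the problem, raised in \cite{furieri19}, of choosing $T$ and $R$ jointly for good performance.

\section*{Appendix}
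\subsection*{A.1\quad Verification of \eqref{eq:standard}}
Put $A_K=A+BK$, $C_K=C+DK$ and $W=-(A_KX+XA_K^\tr)$. Since $Y=KX$, \eqref{eq:lmi} gives $W\succ HH^\tr\succeq0$. As $X\succ0$ and $W\succ0$, Lyapunov's theorem shows that $A_K$ is Hurwitz and $X=\int_0^\infty e^{A_Kt}We^{A_K^\tr t}\,dt$. Hence
\[
J(K)^2=\int_0^\infty\Tr\bigl(C_Ke^{A_Kt}HH^\tr e^{A_K^\tr t}C_K^\tr\bigr)\,dt
\leq\Tr(C_KXC_K^\tr)\leq f(X,Y,Z).
\]
The last step uses $KXK^\tr=YX^{-1}Y^\tr\preceq Z$, which follows from \eqref{eq:lmi} by a Schur complement. \qed

\subsection*{A.2\quad Proof of Proposition~\ref{pr:pd}}
By Theorem~\ref{th:main}, 2) implies 4) and 5). Suppose that 2) fails. Since $T\leq TR^{n-1}$, there are $i,j$ with $(TR^{n-1})_{ij}=1$ and $S_{ij}=0$. Take $Y,F,K$ as in \eqref{eq:witness} and put $X=FF^\tr\succ0$. (Its leading $\ell\times\ell$ block is the grounded Laplacian of a path; see, e.g., \cite{pirani}.)

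Two distinct rows of $F$ have overlapping supports only if their indices are consecutive nodes of the path. Since $R$ is symmetric and $R\geq I_n$, it follows that $X\in\Sp(R)$. Moreover, $Fe_1=e_1$, so $KX=YF^\tr=e_i(Fe_1)^\tr=Y$. Thus $YX^{-1}=K\notin\mathcal S$, and 4) fails.

For the plant with $A=-I_n$, $B=0$ and $H=0$, the triple $(X,Y,YX^{-1}Y^\tr)$ satisfies \eqref{eq:lmi}. It is therefore feasible for $\mathcal P_{T,R^{n-1}}$, and 5) fails as well. \qed

\subsection*{A.3\quad Proof of Proposition~\ref{pr:field}}
Necessity is proved by \eqref{eq:witness} without change. For sufficiency, let $U=TR^{n-1}\leq S$. By \eqref{eq:paths} we have $R^n=R^{n-1}$, so $UR=U$. Let $X\in\Sp(R)$ be invertible. By \eqref{eq:product}, $K\mapsto KX$ maps the finite-dimensional space $\Sp(U)$ into itself. This linear map is injective, hence onto. Every $Y\in\Sp(T)\subseteq\Sp(U)$ is therefore of the form $KX$ with $K\in\Sp(U)\subseteq\mathcal S$. \qed

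\end{document}
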